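\documentclass[aps,pra,onecolumn,notitlepage,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\n}{\mathcal{N}}
\newcommand{\m}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rp}{\mathcal{R}^{\pi}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Er}{Er}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\Sdc}{Sdc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Choi states and conditional channel entropies determine the asymptotic cost of erasing causal structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
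We determine how much randomness is needed to erase the causal structure of a finite-dimensional quantum channel. Many parallel uses of the channel, together with free ancillary channels, are preceded and followed by random free unitaries, and the result must be close to a free channel in diamond norm. Consider any convex resource theory that satisfies standard closure conditions and whose free input unitaries contain a one-design. We prove that the optimal rate, at every fixed error, is the regularized relative entropy of resource of the Choi state. The smooth log-robustness, previously identified with this cost, can exceed it by an arbitrary amount. For every bipartite channel we obtain single-letter costs of erasing conditional athermality, signaling, and all correlations between the parties. For a trivial output Hamiltonian, the first of these is the superdense coding capacity of the Choi state, with no covariance assumption. If the Hamiltonian is trivial and the conditioning party cannot act, the cost is instead given by a conditional channel entropy. We prove a covering theorem for channels which shows that this last rate suffices even against adaptive tests with unlimited quantum memory.
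\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation and Background}
Landauer's principle suggests measuring a resource by the noise needed to destroy it. For a bipartite state, the number of random bits per copy that local unitaries need to remove all correlations is the mutual information~\cite{GPW}. A bipartite channel $\n_{A'B'\to AB}$, with $A',A$ held by Alice and $B',B$ held by Bob, has more to erase. It can create correlations, and it can signal in either direction.

Badhani and Das~\cite{BD} studied this causal structure in the resource theory of conditional athermality. Its free channels are $\T^\beta\otimes\Q$, where $\T^\beta$ replaces Alice's input by a Gibbs state and $\Q$ is any channel of Bob. They expressed distillation and formation rates through conditional channel entropies~\cite{DGP}. For trivial Hamiltonians they found the asymptotic rates of tele-covariant channels and of channels that do not signal from $A'$ to $B$. In the tele-covariant case the rate is half the superdense coding capacity of the Choi state. They interpret distillation as an erasure of causal structure, and they ask about physically motivated subsets of their free superchannels, which may act jointly on both laboratories.

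Here erasure itself is the task, and the operations are local unitaries. Two questions arise for an arbitrary bipartite channel.
\begin{itemize}
\item \textit{How many random bits per use do the parties need to make it conditionally thermal, no-signaling, or a product channel, for every input?}
\item \textit{What is the cost when Bob's side is an environment that nobody controls, and that may remember earlier outputs?}
\end{itemize}

\subsection{Main Results}
All systems are finite-dimensional. A protocol acts before and after $n$ parallel uses of the channel, and its error is measured in diamond norm. Table~\ref{tab} lists the optimal rates. Each holds for every fixed error $\eps\in(0,1)$, so each has a strong converse.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Target} & \textbf{Unitaries act on} & \textbf{Random bits per use}\\ \hline
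$\T^\beta\otimes\Q$ & $A',A,B',B$ & $D(\Phi^\n\|\pi_{R_A}\otimes\gamma^\beta_A\otimes\Phi^\n_{R_BB})$\\ \hline
No signaling $A'\to B$ & $A',A,B',B$ & $I(R_A;R_BB)_{\Phi^\n}$\\ \hline
Product channel & $A',A,B',B$ & $I(R_AA;R_BB)_{\Phi^\n}$\\ \hline
$\rp\otimes\Q$ & $A',A$ & $\log|A'||A|-S[R_AA|B]_{\widehat\n}$\\ \hline
$\rp_{A\to A}\circ\n$ & $A$ & $\log|A|-S^{\not\to}[A|B]_\n$\\ \hline
\end{tabular}
\caption{Erasure costs of a bipartite channel with Choi state $\Phi^\n_{R_AAR_BB}$. The channel $\rp$ outputs the maximally mixed state, and $\widehat\n:=\n(\Phi_{R_AA'}\otimes\,\cdot\,)$. The last two rows assume a trivial Hamiltonian on $A$.}\label{tab}
\end{table}

The first three rows depend only on the entropies and energy of the Choi state, although the error is taken over the worst input. This reflects a general law. Call a convex resource theory of channels \emph{admissible} if it satisfies the closure conditions of Definition~\ref{def:adm} and its free input unitaries contain a one-design. In every admissible theory, the erasure cost is (Theorem~\ref{thm:choi})
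\begin{equation}
\lim_{n\to\infty}\frac1n\Er^{(1,\eps)}_\F(\n^{\otimes n})
=D^\infty_\F(\Phi^\n):=\lim_{n\to\infty}\frac1n\min_{\m\in\F}D\big((\Phi^\n)^{\otimes n}\big\|\Phi^\m\big).\label{eq:main}
\end{equation}
This rate can be arbitrarily close to zero while the regularized smooth log-robustness is arbitrarily large (Proposition~\ref{prop:gap}).

For a trivial Hamiltonian, the first row of the table is the superdense coding capacity of the Choi state under unitary encodings~\cite{Bruss},
\begin{equation}
\Sdc(\Phi^\n):=\log|A'||A|-S(R_AA|R_BB)_{\Phi^\n}.
\end{equation}
Suppose that Alice uses a maximally mixed quantum bath in place of random bits, and that Bob uses only $o(n)$ random bits. Then $\frac12\Sdc(\Phi^\n)$ bath qubits per use are necessary and sufficient (Theorem~\ref{thm:bath}). The expression found in~\cite{BD} for tele-covariant channels is therefore an exact thermodynamic cost for every channel.

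The last two rows are proved in Theorem~\ref{thm:passive}. They are attained without ancillas, even against tests that use the channels one after another and keep a quantum memory. This follows from Theorem~\ref{thm:cover}, which applies to any finite ensemble of channels: a fixed, publicly known codebook of rate above the maximal Holevo information imitates independent random choices against all adaptive tests at once.

\subsection{Related works}
Erasure by random unitaries goes back to the quantum one-time pad~\cite{AMTW} and to Groisman, Popescu and Winter~\cite{GPW}. For states, the cost with free ancillas is the regularized relative entropy of resource~\cite{AHJ,BM}, by the convex-split lemma~\cite{ADJ}. A different way to reduce the ancillas in that lemma appears in~\cite{AJ}. The factor of two between classical and quantum randomness is familiar from~\cite{Boes}. Channel entropies also describe merging tasks for parallel uses~\cite{GW,DGP}.

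The closest earlier work is that of Liu and Winter~\cite{LW}. They introduced the erasure task for channels and identified its one-shot cost with the log-robustness smoothed in diamond norm. Under suitable closure assumptions, that quantity is now known to grow at the rate of a regularized relative entropy optimized over inputs~\cite{GJL}. The achievability bound of~\cite{LW} is unaffected by our results. Proposition~\ref{prop:gap} shows, however, that no matching lower bound holds for the task in Definition~\ref{def:er}. Equation~\eqref{eq:main} gives the actual rate in admissible theories.

Lemma~\ref{lem:scr} combines the usual twirling reduction from worst-case to average-case error with Ahlswede's elimination technique~\cite{Ahl}, in the operator form of~\cite{AW,BDNW}. Theorem~\ref{thm:cover} extends the covering lemmas of~\cite{Wyner,AW}. Classical versions handle exponentially many choices of an adversary by a union bound~\cite{GCP}, but adaptive strategies are too numerous for this. Entropy accumulation~\cite{MFSR} controls each strategy that is fixed before the codebook is drawn, whereas our tests are chosen afterwards. The use of complex matrix powers is inspired by interpolation proofs of entropy inequalities~\cite{SBT}.

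\subsection{Outline}
Section~\ref{sec:pre} fixes notation and states the results that we cite. Section~\ref{sec:gen} treats general resource theories, Section~\ref{sec:bip} treats bipartite channels, and Section~\ref{sec:ad} treats a passive side channel. Open problems are in Section~\ref{sec:dis}, and the longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Standard notations and definitions}
We write $\St(X)$ for the states on $X$, $\pi_X$ for the maximally mixed state, and $\Ch(C',C)$ for the channels from $C'$ to $C$. Logarithms have base two. The symbols $S$, $I$ and $D$ denote von Neumann entropy, mutual information and relative entropy, and $h_2$ is the binary entropy. The trace distance is $\frac12\|\rho-\sigma\|_1$, and
\[
D_H^\alpha(\rho\|\sigma):=-\log\min\{\tr T\sigma:\ 0\le T\le\one,\ \tr T\rho\ge1-\alpha\}.
\]
A one-design is a finite set of unitaries whose uniform mixture maps every state to $\pi$. The Weyl unitaries and their tensor products are examples.

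The Choi state of $\n\in\Ch(C',C)$ is $\Phi^\n_{RC}=\n(\Phi_{RC'})$, with $\Phi_{RC'}$ maximally entangled. A state on $RC$ is a Choi state exactly when its marginal on $R$ is $\pi_R$. Applying a unitary $U$ before the channel and $V$ after it conjugates the Choi state by $U^{\mathsf T}\otimes V$. A bipartite channel is no-signaling from $A'$ to $B$ exactly when $\Phi^\n_{R_AR_BB}=\pi_{R_A}\otimes\Phi^\n_{R_BB}$.

The replacer channels $\T^\beta$ and $\rp$ output the Gibbs state $\gamma^\beta$ and the state $\pi$, respectively. We take $\beta$ finite and Hamiltonians additive over tensor factors. The two conditional channel entropies of~\cite{DGP} are
\begin{align*}
S[A|B]_\n&:=-\inf_{\Q\in\Ch(B',B)}\sup_{\psi_{RA'B'}}D\big(\n(\psi)\big\|\one_A\otimes\Q(\psi_{RB'})\big),\\
S^{\not\to}[A|B]_\n&:=\min_{\psi_{RA'B'}}S(A|RB)_{\n(\psi)}.
\end{align*}
Pure inputs suffice in both. They coincide when $\n$ is no-signaling from $A'$ to $B$~\cite[Theorem~5]{DGP}.

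\subsection{Known results}
\textit{Generalized Stein lemma}~\cite{HY,Lami}: Let $\mathsf S_n\subseteq\St(X^n)$ be compact convex sets that are closed under tensor products, permutations of copies and discarding a copy. Let $\mathsf S_1$ contain a full-rank state. For every state $\rho$ and $\alpha\in(0,1)$,
\begin{equation}
\lim_{n\to\infty}\frac1n\min_{\sigma\in\mathsf S_n}D_H^\alpha(\rho^{\otimes n}\|\sigma)=\lim_{n\to\infty}\frac1n\min_{\sigma\in\mathsf S_n}D(\rho^{\otimes n}\|\sigma).\label{eq:stein}
\end{equation}

\textit{Asymptotic equipartition}~\cite{Tom}: If $r>D(\rho\|\sigma)$, then for large $n$ there are states $\widetilde\rho_n\le2^{nr}\sigma^{\otimes n}$ with $\|\widetilde\rho_n-\rho^{\otimes n}\|_1\to0$.

\textit{Decoupling}~\cite{DBWR,Tom}: Let $q>\frac12(\log|X|-S(X|Z)_\omega)$. One can apply a unitary to $X^n$ in $\omega_{XZ}^{\otimes n}$, and then replace copies of $X$ of total dimension at most $2^{nq}$ by maximally mixed states, so that the trace distance from $\pi_{X^n}\otimes\omega_Z^{\otimes n}$ tends to zero.

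\textit{Operator Chernoff bound}~\cite{AW,Tropp}: Let $\Xi_1,\dots,\Xi_K$ be i.i.d.\ operators in dimension $d$, with $0\le\Xi_k\le\lambda\one$ and mean $\mu$. For $0<\eta\le1$, their average $\overline\Xi$ satisfies
\begin{equation}
\pm(\overline\Xi-\mu)\le\eta(\mu+\one)\label{eq:chern}
\end{equation}
except with probability at most $2d\exp[-K\eta^2/(3\lambda+3)]$. This is the usual bound applied to $(\mu+\one)^{-1/2}(\Xi_k+\one)(\mu+\one)^{-1/2}$, which has mean $\one$ and norm at most $\lambda+1$.

\section{Erasure of channel resources}\label{sec:gen}
A \emph{port} is a pair consisting of an input system and an output system, each possibly shared among several parties. A resource theory $\F$ assigns to every port a compact set of free channels, a group of free input unitaries and a group of free output unitaries.

\begin{definition}[Erasure cost, following~\cite{LW}]\label{def:er}
$\Er^{(1,\eps)}_\F(\n)$ is the least $\log K$ for which there are free channels $\mathcal F$ and $\m$, free unitary channels $\mathcal U_k$ and $\mathcal V_k$, and probabilities $p_k$ such that
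\[
\frac12\Big\|\sum_{k=1}^Kp_k\,\mathcal V_k\circ(\n\otimes\mathcal F)\circ\mathcal U_k-\m\Big\|_\diamond\le\eps.
\]
\end{definition}
Only the key $k$ is hidden. The input and output of the ancillary channel $\mathcal F$ remain open to tests.

\begin{definition}[Admissible theory]\label{def:adm}
$\F$ is admissible if the following conditions hold.
\begin{enumerate}
\item Free channels remain free under tensor products and under composition with free unitaries. Permutations of identical ports within a composite port are free unitaries.
\item If $\m$ is free on $(C'D',CD)$, then $\tr_D\circ\m(\,\cdot\otimes\pi_{D'})$ is free on $(C',C)$.
\item On every port the free channels form a convex set, and one of them has a full-rank Choi state.
\item On every port the free input unitaries contain a one-design.
\end{enumerate}
\end{definition}
Examples are the no-signaling, separable and completely PPT-preserving channels, each with local unitaries. Conditional athermality is another.

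\begin{theorem}[Erasure cost from the Choi state]\label{thm:choi}
For every admissible theory $\F$, every channel $\n$ and every $\eps\in(0,1)$,
\[
\lim_{n\to\infty}\frac1n\Er^{(1,\eps)}_\F(\n^{\otimes n})=D^\infty_\F(\Phi^\n).
\]
The rate is attained with an ancillary channel on polynomially many qubits.
\end{theorem}
The proof is in Appendix~\ref{app:choi}. It rests on three lemmas. The first removes the worst-case input at a small cost.

\begin{lemma}\label{lem:scr}
Let $\n_1,\n_2\in\Ch(C',C)$ have Choi states at trace distance at most $\delta\in(0,1]$, and put $m=\lceil15\delta^{-2}\ln(4|C'|)\rceil$. From any one-design on $C'$ one can choose $m$ elements, with repetition, whose uniform mixture $\mathcal S$ satisfies
\[
\tfrac12\|\n_1\circ\mathcal S-\n_2\circ\mathcal S\|_\diamond\le4\sqrt\delta.
\]
If $C'=A'B'$, one can instead take $\mathcal S=\mathcal S_{A'}\otimes\mathcal S_{B'}$, where each factor is a uniform mixture of $m$ Weyl unitaries.
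\end{lemma}
\begin{proof}
The root fidelity of the Choi states is at least $1-\delta$. By Uhlmann's theorem there are Stinespring isometries $V_1,V_2$ with $\operatorname{Re}\tr V_1^\dagger V_2\ge(1-\delta)|C'|$. The operator $\Xi=(V_1-V_2)^\dagger(V_1-V_2)$ thus satisfies $0\le\Xi\le4\one$ and $\tr\Xi\le2\delta|C'|$.

For a random element $u$ of the design, $\mathbb E\,u^\dagger\Xi u\le2\delta\one$. By~\eqref{eq:chern} with $\eta=\delta$, some choice of $u_1,\dots,u_m$ gives $\frac1m\sum_ju_j^\dagger\Xi u_j\le5\delta\one$. The isometries $m^{-1/2}\sum_j|j\rangle\otimes V_au_j$, for $a=1,2$, dilate $\n_a\circ\mathcal S$ and differ by at most $\sqrt{5\delta}$ in operator norm. This difference bounds half the diamond distance.

For the last claim, sample on $A'$ first. The average is at most $(1+\delta)\one_{A'}\otimes\Xi'+\delta\one$, where $\Xi'=\tr_{A'}\Xi/|A'|$. Sampling on $B'$ then brings $\Xi'$ below $5\delta\one$. The double average is at most $11\delta\one$, and $\sqrt{11}<4$.
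\end{proof}

Suppose that $\log|C'|$ is polynomial in $n$ and that the Choi distance tends to zero. Taking $\delta$ to be the larger of this distance and $1/n$, we obtain vanishing diamond distance for $O(\log n)$ extra bits. The usual convex split at rate $r$ has $2^{nr}$ ancillary ports, so Lemma~\ref{lem:scr} would double its cost. We therefore split each copy separately and then sample the positions.

\begin{lemma}\label{lem:hide}
Let $r>D(\rho\|\sigma)$ and $L=n^2$. For $j\in\{1,\dots,L\}$ put $\rho_j=\sigma^{\otimes(j-1)}\otimes\rho\otimes\sigma^{\otimes(L-j)}$, and for a string $\mathbf j$ put $\rho_{\mathbf j}=\rho_{j_1}\otimes\dots\otimes\rho_{j_n}$. If $K=\lceil2^{nr}\rceil$ strings are drawn independently and uniformly, then
\[
\mathbb E\,\Big\|\frac1K\sum_{k=1}^K\rho_{\mathbf j(k)}-\sigma^{\otimes nL}\Big\|_1\to0.
\]
\end{lemma}
\begin{proof}
Restrict to the support of $\sigma$. For a tensor power $\Sigma$ of $\sigma$, give the Hermitian operators the inner product $\langle X,Y\rangle=\tr\Sigma^{-1/2}X\Sigma^{-1/2}Y$, with norm $\|\cdot\|_*$. It is multiplicative over tensor products, $\langle X,\Sigma\rangle=\tr X$, and $\|X\|_1\le\|X\|_*$ by H\"older's inequality.

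Put $a=\|\rho\|_*^2$. Then $\langle\rho_j,\rho_{j'}\rangle$ equals $a$ if $j=j'$ and $1$ otherwise, so
\begin{equation}
\|\mathbb E\rho_{\mathbf j}-\sigma^{\otimes nL}\|_*^2=\Big(1+\frac{a-1}L\Big)^n-1\to0.\label{eq:split}
\end{equation}
Choose $r'$ with $D(\rho\|\sigma)<r'<r$, and take the states $\widetilde\rho_n\le2^{nr'}\sigma^{\otimes n}$ from asymptotic equipartition. Let $\widetilde\rho_{\mathbf j}$ have $\widetilde\rho_n$ at the positions $\mathbf j$ and $\sigma$ elsewhere. Then $\widetilde\rho_{\mathbf j}\le2^{nr'}\sigma^{\otimes nL}$, so $\|\widetilde\rho_{\mathbf j}\|_*^2\le2^{nr'}$. By independence, the sample average of $\widetilde\rho_{\mathbf j}$ has mean squared deviation at most $2^{nr'}/K\to0$ in this norm. Replacing $\widetilde\rho_{\mathbf j}$ by $\rho_{\mathbf j}$ changes the sample average and the mean by at most $\|\widetilde\rho_n-\rho^{\otimes n}\|_1$ each in trace norm.
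\end{proof}

All our converses use the next lemma.

\begin{lemma}\label{lem:union}
If $\rho=\sum_{k=1}^Kp_k\rho_k$ and $D_H^\alpha(\rho_k\|\sigma)\ge h$ for all $k$, then
\[
\tfrac12\|\rho-\sigma\|_1\ge1-2\alpha-3\sqrt{K2^{-h}}.
\]
\end{lemma}
\begin{proof}
Let $T_k$ be optimal tests and $\theta=\sqrt{K2^{-h}}$. Let $\Pi$ be the spectral projector of $\sum_kT_k$ for the interval $[0,\theta]$. Markov's inequality gives $\tr\Pi\sigma\ge1-\theta$. Since $\Pi T_k^2\Pi\le\theta\one$,
\[
\|\Pi\sqrt{\rho_k}\|_2\le\|\Pi T_k\sqrt{\rho_k}\|_2+\|(\one-T_k)\sqrt{\rho_k}\|_2\le\sqrt\theta+\sqrt\alpha.
\]
Hence $\tr\Pi\rho\le2\theta+2\alpha$, and the claim follows.
\end{proof}

\textit{Comparison with the log-robustness}: Let $\LR^\delta(\n)$ be the least $\log\lambda$ such that $\lambda\m-\n'$ is completely positive, for some free $\m$ and some channel $\n'$ with $\frac12\|\n'-\n\|_\diamond\le\delta$.

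\begin{proposition}\label{prop:gap}
Let $\F$ consist of the channels that do not signal from $A'$ to $B$, with local unitaries free. For every $m\ge2$ there is a channel $\n$ such that, for all $\delta\in[0,1)$, $n\ge1$ and integers $1\le K\le m$,
\begin{gather*}
\LR^\delta(\n^{\otimes n})\ge n\log m+\log(1-\delta),\\
\Er^{(1,1/K)}_\F(\n)\le\log K,\qquad D^\infty_\F(\Phi^\n)=h_2(1/m)+\frac{\log m}m.
\end{gather*}
\end{proposition}
\begin{proof}
Take $A$ and $B'$ trivial, so that the free channels on this port are the replacers. The channel measures $x\in\{0,\dots,m^2-1\}$ on $A'$. It gives Bob $x$ if $x<m$, and a symbol $\bot$ otherwise.

For each of the $m^n$ transmitted strings, $\n'$ outputs that string with probability at least $1-\delta$. If $\m$ outputs $\sigma$, then $\lambda\langle x^n|\sigma|x^n\rangle\ge1-\delta$ for all these strings. Summing gives the first bound.

Now shift the input cyclically by a uniformly random element of $\{0,m,\dots,(K-1)m\}$. Every input then gives $\bot$ with probability at least $1-1/K$, which proves the second bound. Finally, $D_\F^\infty(\Phi^\n)=I(R_A;B)_{\Phi^\n}=S(B)_{\Phi^\n}$, which has the stated value.
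\end{proof}

\section{Erasing conditional athermality and causal structure}\label{sec:bip}
In this section the free unitaries are products of one unitary for Alice and one for Bob, selected by a shared key. For conditional athermality, Alice's output unitary must also commute with her Hamiltonian. Every such erasure protocol is a conditional Gibbs-preserving superchannel in the sense of~\cite{BD}.

\begin{theorem}[Single-letter erasure costs]\label{thm:single}
For every channel $\n_{A'B'\to AB}$ and $\eps\in(0,1)$, the asymptotic number of random bits per use is:
\begin{enumerate}
\item[(a)] $D(\Phi^\n\|\pi_{R_A}\otimes\gamma^\beta_A\otimes\Phi^\n_{R_BB})$, when the free channels are $\T^\beta\otimes\Q$;
\item[(b)] $I(R_A;R_BB)_{\Phi^\n}$, when they are the channels that do not signal from $A'$ to $B$;
\item[(c)] $I(R_AA;R_BB)_{\Phi^\n}$, when they are the product channels;
\item[(d)] $\max\{I(R_A;R_BB)_{\Phi^\n},I(R_B;R_AA)_{\Phi^\n}\}$, when the ancilla is a product channel and the result must be $\eps$-close both to a channel that does not signal from $A'$ to $B$ and to a possibly different one that does not signal from $B'$ to $A$.
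\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:single}. Part (d) shows that one key can erase both directions of signaling.

\textit{Erasure with a quantum bath}: Let the Hamiltonian on $A$ be trivial. In a \emph{bath protocol}, Alice holds a maximally mixed system $W$. She applies one unitary to $A'^nW$ before the $n$ uses and another to $A^nW$ afterwards, and then discards $W$. Bob applies unitaries to his input and output, selected with $o(n)$ random bits. The error is half the diamond distance from the nearest channel $\rp\otimes\Q$.

\begin{theorem}[Smallest bath]\label{thm:bath}
Let $\n_{A'B'\to AB}$ be any channel with trivial Hamiltonian on $A$. If $q>\frac12\Sdc(\Phi^\n)$, there are bath protocols with $\log|W|\le nq$ and error tending to zero, in which Bob uses $O(\log n)$ random bits. If $q<\frac12\Sdc(\Phi^\n)$, the error of every sequence of bath protocols with $\log|W|\le nq$ tends to one.
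\end{theorem}
The proof is in Appendix~\ref{app:bath}. For tele-covariant channels, this bath size equals the conditional purity capacity of~\cite[Theorem~5]{BD}.

\subsection{Examples: Bipartite unitary channels}
Let $U$ be a unitary with $|A|=|A'|$. Its operator entanglement~\cite{Zan} is $E_{\rm op}=S(R_AA)$, evaluated on its Choi state. That state is pure and has maximally mixed marginals on $R_A$, $A$, $R_B$ and $B$. Theorem~\ref{thm:single} therefore gives the cost $E_{\rm op}$ for erasing signaling, whether in one direction or in both as in (d). Reaching a product channel costs $2E_{\rm op}$, and reaching $\rp\otimes\Q$ costs $2\log|A|+E_{\rm op}$. The last expression is $2\log d$ for the identity on two qudits, $3$ for the CNOT gate, and $4\log d$ for the swap.

\section{Passive side channels and adaptive tests}\label{sec:ad}
The protocols above need some randomness on Bob's input. This is unavailable if his side is an environment. An environment may also choose each input after seeing the earlier outputs.

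An \emph{adaptive test} of $n$ channels from $C'$ to $C$ has a quantum memory of any finite size. It prepares $C'_1$ jointly with this memory. After receiving $C_i$, it applies any channel to $C_i$ and the memory to produce $C'_{i+1}$ and a new memory. Its final state comprises the memory and $C_n$.

For a finite ensemble $\{p_x,\n_x\}$ with average $\overline\n=\sum_xp_x\n_x$, define
\begin{equation}
\chi:=\max_{\psi_{RC'}\ \text{pure}}\Big[S\big(\overline\n(\psi)\big)-\sum_xp_xS\big(\n_x(\psi)\big)\Big].\label{eq:chi}
\end{equation}

\begin{theorem}[Covering against adaptive tests]\label{thm:cover}
For every finite ensemble and every $r>\chi$ there is $c>0$ with the following property. For all large $n$ there are $K=\lceil2^{nr}\rceil$ strings $x^n(1),\dots,x^n(K)$ such that, for every adaptive test, the final states in the following two experiments have trace distance at most $2^{-cn}$:
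\begin{enumerate}
\item a hidden index $k$ is drawn uniformly, and round $i$ uses $\n_{x_i(k)}$;
\item every round uses $\overline\n$.
\end{enumerate}
The test may depend on the list of strings.
\end{theorem}
The proof is in Appendix~\ref{app:cover}. The difficulty is that a test which knows the list might steer the process towards rare events in which it learns $k$. We split these events according to the round in which they arise. Each piece has small weight and still carries limited information about $k$, so the Chernoff bound controls it for all tests at once.

Recall that $\widehat\n_{B'\to R_AAB}=\n(\Phi_{R_AA'}\otimes\,\cdot\,)$. Alice has no input to this channel, so it is no-signaling and
\[
S[R_AA|B]_{\widehat\n}=\min_{\psi_{RB'}}S(R_AA|RB)_{\widehat\n(\psi)}.
\]

\begin{theorem}[Erasure with a passive side channel]\label{thm:passive}
Let $\n_{A'B'\to AB}$ be any channel with trivial Hamiltonian on $A$, and let $\eps\in(0,1)$.
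\begin{enumerate}
\item[(a)] Suppose that only Alice applies unitaries, with an ancillary channel $\rp$ allowed on her side. The asymptotic cost of reaching $\rp\otimes\Q$ is $\log|A'||A|-S[R_AA|B]_{\widehat\n}$.
\item[(b)] Suppose that she acts only on her output and on maximally mixed ancillas. The asymptotic cost of reaching $(\rp_{A\to A}\circ\n)^{\otimes n}$, with the ancillas left maximally mixed and uncorrelated, is $\log|A|-S^{\not\to}[A|B]_\n$.
\end{enumerate}
In both cases every larger rate is attained without ancillas, by Weyl unitaries on the individual systems, with exponentially small error against all adaptive tests.
\end{theorem}
\begin{proof}
For (a), apply Theorem~\ref{thm:cover} to the channels $\mathcal V\circ\n\circ\mathcal U$, with independent uniform Weyl unitaries on $A'$ and $A$. Their average is $\rp\otimes\Q$, where $\Q=\tr_A\circ\n(\pi_{A'}\otimes\,\cdot\,)$.

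The expression maximized in~\eqref{eq:chi} is a concave function of $\psi_{A'B'}$, as shown in Step~1 of Appendix~\ref{app:cover}. It is invariant under Weyl unitaries on $A'$, because these permute the ensemble. It is therefore maximized at a marginal $\pi_{A'}\otimes\psi_{B'}$, which we purify as $\Phi_{R_AA'}\otimes\psi_{RB'}$. On this input, every output state is unitarily equivalent to $\omega=\widehat\n(\psi)$, and their average is $\pi_{R_AA}\otimes\omega_{RB}$. Hence $\chi=\log|A'||A|-S[R_AA|B]_{\widehat\n}$.

For (b), use the channels $\mathcal V\circ\n$. The average output is $\pi_A\otimes\n(\psi)_{RB}$, so $\chi=\log|A|-S^{\not\to}[A|B]_\n$.

For the converse in (a), feed maximally entangled states into all of Alice's inputs, and feed $\psi^{\otimes n}$ into Bob's, with $\psi$ optimal. In (b), feed in $n$ copies of the optimal $\psi_{RA'B'}$. Let $\omega$ be the corresponding one-copy output. In either case the target produces a state $\pi\otimes\tau_{R^nB^n}$. Each key value produces $\omega^{\otimes n}$ and maximally mixed ancillas, rotated by a unitary that fixes $\pi\otimes\tau$. Lemma~\ref{lem:union} and the second bound of Lemma~\ref{lem:prod} in Appendix~\ref{app:single} show that the error tends to one at every smaller rate.
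\end{proof}

For a channel that is no-signaling from $A'$ to $B$, the target in (b) is free and the cost is $\log|A|-S[A|B]_\n$. This is twice the capacity in~\cite[Theorem~6]{BD}.

Bob's participation can matter greatly. Consider the channel that measures a bit $x$ on $A'$ and a label $y\in\{1,\dots,d\}$ on $B'$, and gives Bob $x$ if $y=1$ and $\bot$ otherwise. With $A$ trivial, the cost is $1/d$ in Theorem~\ref{thm:single}(a) and $1$ in Theorem~\ref{thm:passive}(a).

\textit{Weak interactions}: Alice can reverse the sign of $t$ in $e^{-itZ\otimes Z}$ by bit flips before and after the gate. The average over both signs applies $Z\otimes Z$ with probability $\sin^2t$ and otherwise does nothing, so it cannot signal. Here $\chi\le h_2(\sin^2t)$. By Theorem~\ref{thm:cover}, $O(t^2\log(1/t))$ random bits per use block all communication, even between adaptive users. Without these flips the gate carries order $t$ bits per use: for $t=\pi/(4m)$, $m$ uses make a CNOT gate up to local unitaries.

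\section{Discussions}\label{sec:dis}
The rates in Table~\ref{tab} follow one rule. An input that the protocol can randomize enters the formula as half of a maximally entangled state. An input that it cannot reach is chosen adversarially, and this is where conditional channel entropies appear. The two lower bounds on conditional purity distillation in~\cite[Propositions~4 and~5]{BD} are each exactly half of an erasure cost.

Several questions remain. Theorems~\ref{thm:choi}--\ref{thm:bath} concern the diamond norm on parallel uses, and we have not determined the cost against adaptive tests when both parties act. Theorem~\ref{thm:passive} assumes a trivial Hamiltonian, and its codebook is not explicit. We also do not know whether the rate in Theorem~\ref{thm:single}(d) suffices to approach a single channel that is exactly no-signaling in both directions. Finally, theories that allow only energy-conserving input unitaries lie outside Theorem~\ref{thm:choi}.

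\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:choi}}\label{app:choi}
By conditions 1--3, the Choi states of free channels on $n$ copies of the port satisfy the hypotheses of~\eqref{eq:stein}.

\textit{Converse}: Fix $\delta>0$ and $0<\alpha<(1-\eps)/2$. Take a protocol for $\n^{\otimes n}$ with target $\m$, and let $\rho_k$ be the Choi state for key value $k$. Undo the conjugation by $U_k^{\mathsf T}\otimes V_k$ on both $\rho_k$ and $\Phi^\m$, and trace out the ancillary port. The first state becomes $(\Phi^\n)^{\otimes n}$. By conditions 1 and 2, the second becomes the Choi state of a free channel.

Data processing and~\eqref{eq:stein} give $D_H^\alpha(\rho_k\|\Phi^\m)\ge n(D^\infty_\F(\Phi^\n)-\delta)$ for large $n$, uniformly in $k$ and in the protocol. If $\log K\le n(D^\infty_\F(\Phi^\n)-2\delta)$, Lemma~\ref{lem:union} bounds the error from below by $1-2\alpha-3\cdot2^{-n\delta/2}$. This eventually exceeds $\eps$.

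\textit{Achievability}: Fix a block length $b$, a free channel $\m$ on $b$ copies of the port, and a finite $r>D(\rho\|\sigma)$, where $\rho=(\Phi^\n)^{\otimes b}$ and $\sigma=\Phi^\m$.

Divide $bn$ uses into $n$ blocks and append $L-1=n^2-1$ copies of $\m$ to each block. Given a string $\mathbf j$, permute the input and output ports so that the $i$th copy of $\n^{\otimes b}$ occupies position $j_i$ in its block. The resulting channel has Choi state $\rho_{\mathbf j}$. By Lemma~\ref{lem:hide}, there are $\lceil2^{nr}\rceil$ strings whose uniform mixture $\mathcal L_n$ has Choi distance $o(1)$ from $\m^{\otimes nL}$.

The input consists of $O(n^3)$ qubits. Lemma~\ref{lem:scr} and condition 4 thus give a mixture $\mathcal S$ of polynomially many free unitaries with
\[
\|\mathcal L_n\circ\mathcal S-\m^{\otimes nL}\circ\mathcal S\|_\diamond\to0.
\]
The channel $\m^{\otimes nL}\circ\mathcal S$ is free by conditions 1 and 3. The channel $\mathcal L_n\circ\mathcal S$ has the form in Definition~\ref{def:er}, with $nr+O(\log n)$ key bits.

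If the number of uses is not a multiple of $b$, let the remaining uses form one more block. Before choosing $\mathcal S$, place that block at an independent uniform position among $L-1$ copies of a free channel with full-rank Choi state. This costs $\log L$ bits. By the equality in~\eqref{eq:split} for a single block, it adds $O(L^{-1/2})$ to the Choi distance.

Thus the rate $r/b$ is achievable. Taking the infimum over $r$, $\m$ and $b$ completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}
\begin{lemma}\label{lem:prod}
Fix $\omega_{XZ}$, $\alpha\in(0,1)$ and $\delta>0$. For all large $n$ and all $\xi\in\St(X^n)$, $\tau\in\St(Z^n)$,
\begin{align*}
D_H^\alpha(\omega^{\otimes n}\|\xi\otimes\tau)&\ge n\big(I(X;Z)_\omega-\delta\big),\\
D_H^\alpha(\omega^{\otimes n}\|\pi\otimes\tau)&\ge n\big(\log|X|-S(X|Z)_\omega-\delta\big).
\end{align*}
\end{lemma}
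\begin{proof}
Let $P$ project onto the eigenvectors of $\xi$ with eigenvalue at most $2^{-n(S(X)-\delta/3)}$. Its complement has rank at most $2^{n(S(X)-\delta/3)}$. By typicality, that complement has weight $o(1)$ in $\omega_X^{\otimes n}$, uniformly in $\xi$. Define $P'$ from $\tau$ and $S(Z)$ in the same way.

Let $\Pi$ be a typical projector of $\omega^{\otimes n}$, of rank at most $2^{n(S(XZ)+\delta/3)}$. The test $(P\otimes P')\Pi(P\otimes P')$ accepts $\omega^{\otimes n}$ with probability $1-o(1)$. It accepts $\xi\otimes\tau$ with probability at most $2^{-n(I(X;Z)-\delta)}$. For the second bound, take $P=\one$ and use $\|\pi\|=|X|^{-n}$.
\end{proof}

\textit{Part (a)}: The theory is admissible, with products of Weyl unitaries as the one-design. For any $\Q\in\Ch(B'^n,B^n)$,
\begin{align*}
&D\big((\Phi^\n)^{\otimes n}\big\|(\pi_{R_A}\otimes\gamma^\beta_A)^{\otimes n}\otimes\Phi^\Q\big)\\
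&\qquad=nD(\Phi^\n\|\pi_{R_A}\otimes\gamma^\beta_A\otimes\Phi^\n_{R_BB})+D\big((\Phi^\n_{R_BB})^{\otimes n}\big\|\Phi^\Q\big).
\end{align*}
The state $\Phi^\n_{R_BB}$ is itself a Choi state, so the minimum of the last term is zero. Theorem~\ref{thm:choi} gives the claim.

\textit{Converses for (b)--(d)}: Undo the local unitaries for each key value, as in Appendix~\ref{app:choi}. This preserves the class of the target. In (b), its Choi state then has a product marginal across $R_A^n:R_B^nB^n$. In (c), it has a product marginal across $R_A^nA^n:R_B^nB^n$. Lemmas~\ref{lem:prod} and~\ref{lem:union} show that the error tends to one below the stated rates. Part (d) follows by applying (b) in each direction.

\textit{Achievability for (b)--(d)}: Use the construction of Appendix~\ref{app:choi} with $b=1$, taking for $\m$ the product channel with Choi state $\Phi^\n_{R_AA}\otimes\Phi^\n_{R_BB}$. Take $\mathcal S$ in the product form of Lemma~\ref{lem:scr}. Composition with such an $\mathcal S$ preserves each target class, so convexity is not needed. This proves (c), because $D(\Phi^\n\|\Phi^\m)=I(R_AA;R_BB)$.

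For (b), apply Lemma~\ref{lem:hide} to the marginals of $\Phi^\n$ and $\Phi^\m$ on $R_AR_BB$. Their relative entropy is $I(R_A;R_BB)$. At any larger rate, tracing Alice's outputs out of $\Phi^{\mathcal L_n}$ leaves a state at distance $o(1)$ from $(\pi_{R_A}\otimes\Phi^\n_{R_BB})^{\otimes nL}$. By Uhlmann's theorem, the latter state has an extension at distance $o(1)$ from $\Phi^{\mathcal L_n}$. This extension is maximally mixed on the references, so it is a Choi state, and its channel is no-signaling from Alice to Bob. Lemma~\ref{lem:scr} now proves (b).

For (d), the expected errors of the marginals on $R_AR_BB$ and on $R_BR_AA$ both vanish above the larger rate. One list of strings therefore serves both. Apply Lemma~\ref{lem:scr} once for each target. Precomposition with a mixture of unitaries increases neither Choi distance nor diamond distance, so both approximations hold at the end.\hfill$\square$

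\subsection{Proof of Theorem~\ref{thm:bath}}\label{app:bath}
\textit{Achievability}: By the chain rule, we can choose $q_1+q_2<q$ with
\[
q_1>\tfrac12\big(\log|A'|-S(R_A|R_BB)\big),\qquad q_2>\tfrac12\big(\log|A|-S(A|R_AR_BB)\big).
\]
In $(\Phi^\n)^{\otimes n}$, decouple $A^n$ from $R_A^nR_B^nB^n$ at rate $q_2$. Then decouple $R_A^n$ from $R_B^nB^n$ at rate $q_1$. By the triangle inequality, the result is at distance $o(1)$ from $(\pi_{R_AA}\otimes\Phi^\n_{R_BB})^{\otimes n}$, the Choi state of a channel $\rp\otimes\Q$.

The operation on $R_A^n$ is a unitary $u$ followed by the replacement of some systems by $\pi$. It is realized on the input $A'^n$ by making this replacement first and then applying $u^{\mathsf T}$. Both replacements are swaps with parts of the bath. Finally, apply the product form of Lemma~\ref{lem:scr}. Alice controls her Weyl unitaries on $O(\log n)$ further bath qubits, and Bob uses $O(\log n)$ random bits.

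\textit{Converse}: Purify the bath by a maximally entangled state $\Phi_{\overline WW}$, and let $\omega$ be the Choi state of the implemented channel. Averaging over the $|W|^4$ Weyl unitaries on $\overline WW$ at the end produces $\omega\otimes\pi_{\overline WW}$. This state is thus a mixture of $2^{o(n)}|W|^4$ states. Each is obtained from $(\Phi^\n)^{\otimes n}\otimes\Phi_{\overline WW}$ by one unitary on $R_A^nA^n\overline WW$ and one on $R_B^nB^n$.

Compare this mixture with $\pi_{R_A^nA^n\overline WW}\otimes\Phi^\Q$. For each term, undo its unitaries and apply the test of Lemma~\ref{lem:prod} tensored with the projector $\Phi_{\overline WW}$. Lemma~\ref{lem:union} then applies with
\[
h=n\big(\Sdc(\Phi^\n)-\delta\big)+2\log|W|,\qquad K2^{-h}\le2^{n(2q-\Sdc(\Phi^\n)+\delta)+o(n)}.
\]
For small $\delta$ the last quantity vanishes. Since $\alpha>0$ is arbitrary, the error tends to one.\hfill$\square$

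\subsection{Proof of Theorem~\ref{thm:cover}}\label{app:cover}
In this proof, entropies and rates are in nats. Discard letters of zero probability, let $p_{\min}=\min_xp_x$, and put $\delta=(r-\chi)/9$.

Choose Stinespring isometries $V_x:C'\to CE_x$. Let $E=\bigoplus_xE_x$, with projectors $P_x$, and define
\[
V=\sum_x\sqrt{p_x}\,V_x,\qquad\widetilde P_x=P_x/\sqrt{p_x},\qquad\widetilde P_{x^i}=\widetilde P_{x_1}\otimes\dots\otimes\widetilde P_{x_i}.
\]
Then $V$ dilates $\overline\n$, and $\widetilde P_xV=V_x$. Also $\mathbb E\,\widetilde P_{x^i}^2=\one$ when $x^i$ is drawn from $p^{\otimes i}$.

It suffices to treat tests with a pure initial state and isometric operations. Let $|\Psi_i\rangle$ be the global vector after $i$ rounds with $V$. The test never acts on the systems $E^i$.

\textit{Step 1: an operator bound for one use.} On states $\tau_E$ with $\tr P_x\tau=p_x$ for all $x$, define
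\[
\nu(\tau)=\sum_x\frac{P_x\tau P_x}{p_x},\qquad f(\tau)=S(\tau)-\sum_xp_xS\Big(\frac{P_x\tau P_x}{p_x}\Big)=-D\big(\tau\big\|\nu(\tau)\big).
\]
The function $f$ is continuous, and it is concave by joint convexity of $D$. Pinching cannot decrease entropy, so $f$ is at most the Shannon entropy of $p$. This maximum is attained at $\tau_0=\bigoplus_xp_x\pi_{E_x}$.

Complementary marginals of a pure state have equal entropy. Hence the expression maximized in~\eqref{eq:chi} equals $f(\tr_CV\psi_{C'}V^\dagger)$, and it is concave in $\psi_{C'}$. Thus $\chi$ is the maximum of $f$ on the compact convex set $\mathsf C=\{\tr_CV\rho V^\dagger:\rho\in\St(C')\}$.

Let $\omega$ maximize $f$ on $(1-\theta)\mathsf C+\theta\tau_0$. By uniform continuity we can fix $\theta\in(0,1)$ so small that $f(\omega)\le h:=\chi+\delta$. The state $\omega$ has full rank. Put $\nu=\nu(\omega)$ and $\Lambda=\ln\nu-\ln\omega$. The tangent to $f$ at $\omega$ is $\tau\mapsto\tr\Lambda\tau$, so optimality gives
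\[
(1-\theta)\tr\Lambda\tau+\theta\tr\Lambda\tau_0\le f(\omega)\qquad(\tau\in\mathsf C).
\]
Concavity gives $\tr\Lambda\tau_0\ge f(\tau_0)\ge f(\omega)$. Therefore $\tr\Lambda\tau\le h$ on $\mathsf C$, that is,
\begin{equation}
V^\dagger\Lambda V\le h\one.\label{eq:tangent}
\end{equation}

\textit{Step 2: filters on the environment.} Define the entire function $Y(z)=\nu^z\omega^{-z}$. For $z=s+it$,
\[
Y(z)^\dagger Y(z)=\omega^{it}\big(\omega^{-s}\nu^{2s}\omega^{-s}\big)\omega^{-it}.
\]
There is a constant $\kappa$ such that, for $0\le s\le1$ and all real $t$,
\[
\omega^{-s}\nu^{2s}\omega^{-s}\le\one+2s\Lambda+2\kappa s^2\one,\qquad\omega^{it}\Lambda\omega^{-it}\le\Lambda+\kappa|t|\one.
\]
The first bound is Taylor's theorem. The second holds because the derivative in $t$ has constant norm. Together with~\eqref{eq:tangent}, they give
\begin{equation}
\|Y(s+it)V\|\le e^{s(h+\kappa s+\kappa|t|)}.\label{eq:right}
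\end{equation}
On the line $\operatorname{Re}z=-\frac12$, we use that $\nu$ commutes with $P_x$ and that $P_x\omega P_x=p_x\nu P_x$. This gives
\begin{equation}
\widetilde P_xY(z)Y(z)^\dagger\widetilde P_x=\nu^{z}\nu\,\nu^{\bar z}P_x=P_x,\qquad\text{so}\qquad\|\widetilde P_xY(z)\|=1.\label{eq:left}
\end{equation}

Fix $s\in(0,1]$ with $(\delta+\kappa+\kappa^2/(2\delta))s\le\delta$. Set $G_0=1$ and, for $1\le j\le n$,
\[
w(z)=\frac{e^{-n(h+2\delta)z+n\delta z^2}}{2\pi z},\qquad G_j=-\int_{\mathbb R}w(-\tfrac12+it)\,Y(-\tfrac12+it)^{\otimes j}\,dt.
\]
The function $Y$ is bounded on the strip $-\frac12\le\operatorname{Re}z\le s$, and $w$ has Gaussian decay there. The residue at zero therefore gives
\[
\one-G_j=\int_{\mathbb R}w(s+it)\,Y(s+it)^{\otimes j}\,dt.
\]
The vector $Y(z)^{\otimes j}|\Psi_j\rangle$ results from running the test with $Y(z)V$ in place of $V$, so its norm is at most $\|Y(z)V\|^j$. Use~\eqref{eq:right}, $j\le n$, and $\kappa s|t|\le\delta t^2/2+\kappa^2s^2/(2\delta)$. For large $n$ and every test,
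\begin{equation}
\|(\one-G_j)|\Psi_j\rangle\|\le\frac{e^{-n\delta s}}{2\pi s}\int_{\mathbb R}e^{-n\delta t^2/2}\,dt\le\zeta:=e^{-n\delta s}.\label{eq:small}
\end{equation}
By~\eqref{eq:left}, for large $n$ and every string $x^j$,
\begin{equation}
\|\widetilde P_{x^j}G_j\|^2\le\frac{e^{n(h+5\delta/2)}}{\pi n\delta}\le\lambda:=e^{n(\chi+4\delta)}.\label{eq:bounded}
\end{equation}

\textit{Step 3: splitting the remainder by rounds.} Put $\Delta_j=G_{j-1}\otimes\one_E-G_j$, an operator on $E^j$. Extending operators by identities, we have $\one-G_n=\sum_{j=1}^n\Delta_j$. Later rounds do not change the marginal on $E^{j-1}$. Equations~\eqref{eq:small} and~\eqref{eq:bounded} therefore imply
\begin{equation}
\|\Delta_j|\Psi_j\rangle\|\le2\zeta,\qquad\|\widetilde P_{x^j}\Delta_j\|^2\le4\lambda/p_{\min}.\label{eq:delta}
\end{equation}
Draw $K=\lceil e^{nr}\rceil$ strings independently from $p^{\otimes n}$, and define
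\[
\overline\Xi_0=\frac1K\sum_kG_n^\dagger\widetilde P_{x^n(k)}^2G_n,\qquad\overline\Xi_j=\frac1K\sum_k\Delta_j^\dagger\widetilde P_{x^j(k)}^2\Delta_j\quad(1\le j\le n).
\]
Their means are $\mu_0=G_n^\dagger G_n$ and $\mu_j=\Delta_j^\dagger\Delta_j$, and every summand has norm at most $4\lambda/p_{\min}$. Apply~\eqref{eq:chern} with $\eta=\zeta^2$. There are $n+1$ operators, each in dimension at most $|E|^n$, while $K\eta^2/\lambda\ge e^{n\delta}$. For large $n$, some list of strings thus satisfies
\begin{equation}
\pm(\overline\Xi_j-\mu_j)\le\zeta^2(\mu_j+\one)\qquad(0\le j\le n).\label{eq:code}
\end{equation}
These operator inequalities do not involve the test. Fix such a list.

\textit{Step 4: an arbitrary test.} Let $J=K^{-1/2}\sum_k|k\rangle\otimes\widetilde P_{x^n(k)}$. Since $\widetilde P_xV=V_x$, the unit vector $J|\Psi_n\rangle$ purifies the final state of the first experiment. The vector $|\Psi_n\rangle$ purifies that of the second.

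The operator $\Delta_j$ acts only on $E^j$. For each $k$, the later rounds in $J\Delta_j|\Psi_n\rangle$ consist of the isometries $V_{x_l(k)}$, $l>j$, and those of the test. They preserve the norm. By~\eqref{eq:delta} and~\eqref{eq:code},
\[
\|J\Delta_j|\Psi_n\rangle\|^2=\langle\Psi_j|\overline\Xi_j|\Psi_j\rangle\le4\zeta^2(1+\zeta^2)+\zeta^2\le9\zeta^2.
\]
Summing the norms over $j$, and recalling~\eqref{eq:small}, we obtain
\begin{equation}
\|J|\Psi_n\rangle-JG_n|\Psi_n\rangle\|\le3n\zeta,\qquad\||\Psi_n\rangle-G_n|\Psi_n\rangle\|\le\zeta.\label{eq:ends}
\end{equation}
The marginals of $JG_n|\Psi_n\rangle$ and $G_n|\Psi_n\rangle$ on the test's systems differ by $\tr_{E^n}[(\overline\Xi_0-\mu_0)|\Psi_n\rangle\langle\Psi_n|]$. The map $X\mapsto\tr_{E^n}[X|\Psi_n\rangle\langle\Psi_n|]$ is positive on operators on $E^n$. By~\eqref{eq:code}, this difference has trace norm at most
\[
\zeta^2\langle\Psi_n|(\mu_0+\one)|\Psi_n\rangle\le5\zeta^2.
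\]
Combining this with~\eqref{eq:ends}, the two final states have trace distance $O(n\zeta)$, with a constant independent of the test. This is exponentially small in $n$.\hfill$\square$

\end{document}
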